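# The Certified Gain of Weighted Smoothing in Unrolled MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed unrolling (SMUG) stabilizes MRI reconstruction by averaging a bounded denoiser over Gaussian noise in every iteration. Its authors also proposed Weighted SMUG, which learns a weight for each noisy copy. It performs better in their experiments but is not covered by their analysis. We determine how much such weights can achieve. We work with exact expectations, arbitrary bounded denoisers, and Lipschitz certificates that use only the denoiser's output bound. Let $d$ be the image dimension, let $K\in[3,\infty]$ bound the ratio of the largest weight to the smallest, and put $\kappa=\min\{d,\log K\}$. Every weighted smoother with a finite certificate can be reproduced by plain Gaussian smoothing, uniformly and to relative error $\varepsilon$, with a certificate larger by a factor $O(\kappa^{1/4}\log(2/\varepsilon))$. An explicit weight shows that a factor $\kappa^{1/4}/16$ is necessary for $\varepsilon\le 1/10$. At fixed small error, the same law holds for contractive unrolled networks, uniformly in depth, when the forward operator has orthonormal rows and a fixed acceleration factor. The upper bound rests on a dimension-free $\chi^2$ estimate for dependent perturbations of a Gaussian vector.

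## I. Introduction

Accelerated magnetic resonance imaging (MRI) recovers an image from a fraction of its Fourier coefficients. Unrolled networks such as MoDL [2] do this by alternating a learned denoiser with a data-consistency step. Learned reconstructors can, however, react strongly to small changes in the measurements [3].

Liang et al. [1] address this by applying randomized smoothing (RS) [4] to the denoiser in each iteration. They prove a Lipschitz bound for the resulting network, SMUG, assuming only that the denoiser is bounded. Since uniform averaging can blur the output, they ask whether RS itself can be improved, and propose a weighted average whose weights come from a second network. The evidence for this Weighted SMUG is experimental, and the trade-off between accuracy and robustness is left for future work.

There are two ways in which weights might sharpen an image. They might act as a smaller noise level, so that the sharpness is paid for in robustness. Or they might realize maps that plain RS cannot realize with a comparable certificate. We show that the second effect exists and find its largest possible order.

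Earlier work on the limits of RS concerns mainly classification, including obstructions to $\ell_p$ certification for $p>2$ [5], [6] and the shrinking of bounded decision regions [7]. The closest work on weights is by Khilji, Furutanpey and Dustdar [8], who study classifiers with weights in $\{0,1\}$. They show that normalization can invalidate the Gaussian certificate and that a uniform covariance bound restores a certificate. Our question is whether a certified weighted smoother can express more than a plain one. An elementary argument bounds the advantage by $O(\sqrt d)$ at fixed accuracy. We know of no earlier improvement of that bound, and of no example with an unbounded advantage.

Our upper bound is a reduction between statistical models. Lou, Bresler and Pananjady [9] construct such reductions from a scalar Gaussian observation and apply them coordinatewise. The laws that arise here have no product structure, and the main difficulty is the dependence on dimension.

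### A. Contributions

All results concern exact expectations, measurable bounded denoisers, and the certificates of Section II-C.

- We prove that, at fixed accuracy, weights improve the certificate by at most $O(\min\{d,\log K\}^{1/4})$ (Theorem 1). For bounded $K$, the gain therefore does not grow with the image size.
- We give a closed-form weight that attains this order for every $d$ and $K\ge3$ (Theorem 2 and Corollary 1).
- For forward operators with orthonormal rows, we extend the upper bound to whole networks (Theorem 3).
- With $m$ such measurements, we construct a problem in which Weighted SMUG recovers the unsampled component exactly with a certificate below 2. Every accurate plain SMUG network, of any depth, has certificate $\Omega(m^{1/4})$ on that problem (Theorem 4).

### B. Paper Organization

Section II defines the models and poses three questions. Section III answers them, and Section IV gives the reconstruction example. Section V discusses the scope of the results. Proofs are in the appendices.

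## II. Preliminaries and Problem Statement

### A. Setup of MRI Reconstruction

We identify complex images with vectors in $\mathbb R^d$ and write $|\cdot|$ for the Euclidean norm. The forward operator $A\in\mathbb R^{m\times d}$ satisfies $m<d$ and $AA^\top=I$, as in single-coil Cartesian sampling. Given measurements $y$, a map $g:\mathbb R^d\to\mathbb R^d$ and $\lambda>0$, the unrolled iteration starts from $x^0=A^\top y$ and sets

$$
x^{n+1}=\arg\min_x\ |Ax-y|^2+\lambda|x-g(x^n)|^2=\beta A^\top y+Qg(x^n). \tag{1}
$$

Here $\beta=1/(1+\lambda)$ and $Q=I-\beta A^\top A$, so $\|Q\|\le1$. A network of depth $N\ge1$ outputs $x^N$.

### B. Plain and Weighted Smoothing

A *denoiser with bound $R$* is a Borel map $D:\mathbb R^d\to\mathbb R^d$ with $|D|\le R$. Throughout, $\xi$ and $\xi_i$ denote standard Gaussian vectors, independent of all other randomness. Plain SMUG uses $g=G_\tau D$ in (1), where

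$$
G_\tau D(x)=\mathbb E\,D(x+\tau\xi).
$$

A *weight* is a Borel function $w:\mathbb R^d\to[0,1]$ that is not zero almost everywhere. Weighted SMUG with noise level $\sigma$ uses $g=S_wD$, where

$$
S_wD(x)=\frac{\mathbb E[w(x+\sigma\xi)D(x+\sigma\xi)]}{\mathbb E\,w(x+\sigma\xi)}=\int D\,d\nu_x,
\qquad \nu_x(dz)\propto w(z)e^{-|z-x|^2/2\sigma^2}dz .
$$

We say that $w$ has *range at most $K$* if $\sup w/\inf w\le K$. We take $K\in[3,\infty]$, so $K=\infty$ imposes no restriction, and write

$$
\kappa=\min\{d,\log K\}\ge1 .
$$

### C. Robustness Certificates

Let $\|\cdot\|_{\rm var}$ be the total variation norm, equal to the $L^1$ distance for densities. Define

$$
L=\sup_{x\ne x'}\frac{\|\nu_x-\nu_{x'}\|_{\rm var}}{|x-x'|}.
$$

Then $S_wD$ is $RL$-Lipschitz for every denoiser with bound $R$. No smaller constant works for all such denoisers: take $D$ to be a fixed vector of norm $R$ times the sign of the difference of the two densities.

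The derivative of the density $\nu_x(z)$ in direction $v$ is $\sigma^{-2}\langle v,z-\mathbb E_{\nu_x}Z\rangle\nu_x(z)$. Hence

$$
L\le\sigma^{-2}\sup_x\|\mathrm{Cov}(\nu_x)\|^{1/2}. \tag{2}
$$

In particular $L$ is finite when $K$ is, because $\nu_x\le K\,\mathcal N(x,\sigma^2I)$. For plain smoothing the constant is $L_\tau=\sqrt{2/\pi}\,/\tau$.

We call $q=RL$ the *step constant* of a network. By (1), the map $y\mapsto x^N$ is Lipschitz with constant at most

$$
C_N(q)=1+q+\dots+q^N .
$$

We call this the network's *certificate*. For plain smoothing and $\lambda=1$, it is exactly the bound of [1, Theorem 1].

**Definition.** $G_\tau$ *replaces $S_w$ with error $\varepsilon$* if, for every denoiser $D$ with bound $R$, some denoiser $\tilde D$ with bound $R$ satisfies
$$\sup_x|G_\tau\tilde D(x)-S_wD(x)|\le\varepsilon R.$$
When $L<\infty$, the *gain* $\Gamma_\varepsilon(w)$ is the infimum of $L_\tau/L$ over all such $\tau$.

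The choice $\tilde D=S_wD$ has error at most $RL\tau\sqrt d$, so $\Gamma_\varepsilon(w)\le\sqrt d/\varepsilon$. This leaves three questions.

> **(Q1):** *How large can the gain be?*
>
> **(Q2):** *Which weights attain the largest gain?*
>
> **(Q3):** *Does the gain compound over the unrolling steps?*

## III. Methodology

### A. Answer to (Q1): Removing the weights

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $w$ have range at most $K$ and $L<\infty$, and let $0<\varepsilon\le1$. If*

$$
L_\tau\ge c_1\,L\,\kappa^{1/4}\log(2/\varepsilon),
$$

*then there is a Markov kernel $\mathsf M$ on $\mathbb R^d$ such that*

$$
\sup_{x\in\mathbb R^d}\big\|\mathcal N(x,\tau^2I)\,\mathsf M-\nu_x\big\|_{\rm var}\le\varepsilon .
$$

*In particular, $G_\tau$ replaces $S_w$ with error $\varepsilon$, using $\tilde D(z)=\int D(z')\,\mathsf M(z,dz')$.*

Appendix A contains the proof. The kernel must sample from $\nu_x$ while seeing only one noisy copy of $x$. It does so in two stages. It first samples a point a short way along a Brownian bridge from $x$ to $Z\sim\nu_x$. It then completes the path, which requires no knowledge of $x$. The key estimate, Lemma 3, shows that the intermediate point is nearly Gaussian for a time of order $\kappa^{-1/2}$, in units where $L$ and $\sigma$ are of order one. Rejection sampling corrects the remaining discrepancy.

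The bound in terms of $d$ uses only the exponential form of $\nu_x$ and a covariance bound. It therefore applies to every family $\nu_x(dz)\propto e^{\langle x,z\rangle}\mu(dz)$, $x\in\mathbb R^d$, whose covariances are all at most $I$. Any such family can be simulated to error $\varepsilon$ from one Gaussian observation of $x$ with noise level of order $d^{-1/4}/\log(2/\varepsilon)$.

### B. Answer to (Q2): A weight that attains the bound

Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V$ of dimension $k\ge1$, and let $\mathbf e$ be a unit vector. Put

$$
\varphi(z)=2^{k/2}e^{-|\Pi z|^2/2\sigma^2},\qquad
w_k=\frac{1+\varphi}{1+2^{k/2}},\qquad
D_k=\frac{1-\varphi}{1+\varphi}\,\mathbf e . \tag{3}
$$

The weight has range $1+2^{k/2}$, and the denoiser has bound 1.

**Theorem 2.** *The weight $w_k$ has $L\le 6/(5\sigma)$, and*

$$
S_{w_k}D_k(x)=\tanh\!\Big(\frac{|\Pi x|^2}{8\sigma^2}\Big)\mathbf e . \tag{4}
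$$

*Suppose that $\tilde D$ has bound $\tilde R$ and that $G_\tau\tilde D$ is within $1/10$ of this map on $\{|x|\le3\sigma\}$. Then $\tilde RL_\tau\ge Lk^{1/4}/16$.*

The proof is in Appendix B. Under plain Gaussian noise, a signal of unknown direction in $\mathcal V$ becomes detectable only when its norm is of order $\tau k^{1/4}$. This is Ingster's classical detection rate [11]. The weighted law behaves differently. It is a mixture of two Gaussians with different variances, and the mixing proportion changes by a constant when $|\Pi x|$ is of order $\sigma$. The denoiser detects which component produced the sample.

**Corollary 1.** *For all $d\ge1$, $K\in[3,\infty]$, $\sigma>0$ and $0<\varepsilon\le1/10$,*

$$
\frac1{16}\,\kappa^{1/4}\ \le\ \sup_w\Gamma_\varepsilon(w)\ \le\ c_1\,\kappa^{1/4}\log(2/\varepsilon),
$$

*where the supremum is over weights of range at most $K$ with $L<\infty$.*

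For the lower bound, take $k=\min\{d,\lceil\log K\rceil\}\ge\kappa$. The range $1+2^{k/2}$ is at most $3$ for $k\le2$ and at most $e^{k-1}\le K$ for $k\ge3$.

### C. Answer to (Q3): Whole networks

Replacing the smoother in every iteration costs a factor $\kappa^{1/4}$ per step. Part (b) below shows that this factor need only be paid once.

**Theorem 3.** *Consider a Weighted SMUG network of depth $N$, with denoiser bound $R$, weight range at most $K$ and step constant $q<\infty$. Let $0<\varepsilon\le1$. Each of the following plain SMUG networks exists, has denoiser bound $R$, and matches the weighted network's output to within $\varepsilon R$ for every $y$. Here $c_2$ is an absolute constant.*

*(a) A network of depth $N$ with step constant*
$$\tilde q\le c_1\kappa^{1/4}q\log\frac{2C_N(q)}{\varepsilon}.$$

*(b) A network of depth one whose certificate satisfies*

$$
C_1(\tilde q)-1\le c_2\,\kappa^{1/4}\big(C_N(q)-1\big)\frac{\sqrt N}{\varepsilon}\log\frac{2C_N(q)}{\varepsilon}.
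$$

*(c) If $q\le1/2$, a network of depth one whose certificate satisfies, for any value of $N$,*
$$C_1(\tilde q)-1\le c_2\,\kappa^{1/4}q\,\varepsilon^{-1}\log^{3/2}(2/\varepsilon).$$

The proof is in Appendix C. In (b) and (c), the new denoiser runs the weighted iteration internally on noisy copies of its input.

## IV. A Reconstruction Example

### A. Setup

Fix $A$ as in Section II-A, together with $0<\lambda\le1$, $b>0$ and $1\le k\le m$. Choose a $k$-dimensional subspace $\mathcal V$ of the range of $A^\top$ and a unit vector $\mathbf e\in\ker A$. The target images are

$$
\mathcal T=\{0\}\cup\{v+b\,\mathbf e:\ v\in\mathcal V,\ |v|=1\}.
$$

The feature $b\,\mathbf e$ is not measured. Its presence can be inferred from the energy of the measured component $v$, whose direction is arbitrary.

### B. Robustness Results

**Theorem 4.** *Let $y=At$ with $t\in\mathcal T$.*

*(a) There is a Weighted SMUG network with weight range $1+2^{k/2}$, denoiser bound at most $5b/4$ and step constant $q\le9b$ that recovers the component of every such $t$ in $\ker A$ exactly, at every depth $N\ge2$. Its total error is at most $\lambda$.*

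*(b) Suppose a plain SMUG network, with any depth $N'$, noise level and bounded denoiser, recovers that component to within $b/4$ for every $t\in\mathcal T$. Then its certificate satisfies*

$$
C_{N'}(\tilde q)\ge1+b\,k^{1/4}/6 .
$$

The proof is in Appendix C. For $b=1/20$ and $k=m$, the weighted certificate is below 2 at every depth, while the plain certificate is at least $1+m^{1/4}/120$.

More generally, take $b\le1/18$ and $k=\min\{m,\lceil\log K\rceil\}$. Then $q\le1/2$, and any plain network that matches the weighted one with $\varepsilon=1/5$ has $C_{N'}(\tilde q)-1\ge qk^{1/4}/54$. Thus, at a fixed acceleration factor $d/m$ and fixed $\varepsilon\le1/5$, Theorem 3(c) is tight up to a constant factor, even against plain networks of arbitrary depth.

## V. Discussion and Conclusion

At fixed small error, the largest factor by which weights can improve a smoothing certificate is $\Theta(\min\{d,\log K\}^{1/4})$. Weighted SMUG can therefore do things that no retuning of plain SMUG does with a comparable certificate. A gain of $\Gamma$, however, requires weights that span a range $\exp(\Omega(\Gamma^4))$.

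The comparison is between certificates based on boundedness. A particular plain network may be more stable than its certificate indicates. We also place no limit on the size of the replacement denoiser and do not analyze Monte Carlo implementations. Our results therefore do not conflict with the improvements measured in [1] for a fixed architecture. We have not optimized the absolute constants. The optimal dependence on $\varepsilon$, and on $N$ in Theorem 3(b), remains open.

## Appendix A: Proof of Theorem 1

### A. Preliminaries for Theorem 1

Rescaling space leaves $L_\tau/L$ unchanged, so assume $\sigma=1$. Put $h(x)=\log\mathbb E\,w(x+\xi)$. Differentiating under the integral gives

$$
\mathbb E_{\nu_x}Z=x+\nabla h(x),\qquad \mathrm{Cov}(\nu_x)=I+\nabla^2h(x). \tag{5}
$$

These formulas also hold for unbounded weights whose $h$ is finite everywhere.

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|_p$ the norm of $L^p(\gamma)$. The density of $\mathcal N(v,I)$ with respect to $\gamma$ is $e_v(z)=e^{\langle v,z\rangle-|v|^2/2}$.

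The Ornstein–Uhlenbeck operator $\mathsf T_\rho f(z)=\mathbb E f(\rho z+\sqrt{1-\rho^2}\,\xi)$ is self-adjoint. It multiplies Hermite components of degree $j$ by $\rho^j$ and satisfies $\nabla\mathsf T_\rho f=\rho\mathsf T_\rho\nabla f$. Nelson's hypercontractivity theorem [13] states that

$$
\|\mathsf T_\rho f\|_p\le\|f\|_r\qquad\text{if }1<r\le p\ \text{ and }\ \rho^2\le\frac{r-1}{p-1}. \tag{6}
$$

We also use Gaussian splitting which, like rejection sampling, is a standard tool in statistical reductions [10]. If $X\sim\mathcal N(x,\tau^2I)$ and $\bar\xi$ is the average of $\xi_1,\dots,\xi_n$, then the vectors

$$
X+\sqrt n\,\tau(\xi_i-\bar\xi),\qquad i=1,\dots,n, \tag{7}
$$

are independent with law $\mathcal N(x,n\tau^2I)$.

The first lemma is a converse to (2).

**Lemma 1.** *Let $\ell=5L$. For all $x$ and $u$,*
$$\mathrm{Cov}(\nu_x)\preceq\ell^2I,\qquad \mathbb E_{\nu_x}e^{\langle u,Z-\mathbb EZ\rangle}\le e^{\ell^2|u|^2/2}.$$

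*Proof.* Fix a unit vector $v$ and put $\theta=1/(2L)$. Let $X$ be $\langle v,Z\rangle$ minus its median under $\nu_x$. The probabilities of an event under $\nu_x$ and $\nu_{x+\theta v}$ differ by at most $L\theta/2=1/4$. With expectations under $\nu_x$,

$$
\frac14\le\nu_{x+\theta v}(X\le0)=\frac{\mathbb E[e^{\theta X}1_{X\le0}]}{\mathbb Ee^{\theta X}}\le\frac1{\mathbb Ee^{\theta X}}.
$$

The same argument applies to $-X$, so $\mathbb E\cosh(\theta X)\le4$. Hence $\mathbb EX^2\le6/\theta^2=24L^2$, which proves the covariance bound. The Hessian of $u\mapsto\log\mathbb E_{\nu_x}e^{\langle u,Z\rangle}$ is $\mathrm{Cov}(\nu_{x+u})$, so Taylor's formula gives the second claim. ∎

Say that a weight is *coupled with parameter $a\ge1$* if, for every $x$, one can realize $Z\sim\nu_x$ as

$$
Z=x+\nabla h(x)+B+\Delta,\qquad B\sim\gamma,
$$

where

$$
\mathbb Ee^{\langle u,\Delta\rangle}\le e^{a^2|u|^2/2}\ \text{ for all }u,\qquad \mathbb Ee^{|\Delta|^2/4a^2}\le e^{\kappa}. \tag{8}
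$$

The vectors $B$ and $\Delta$ may be dependent.

**Lemma 2.**

*(I) If $\kappa=\log K$, then $w$ is coupled with $a=3\ell$. Moreover, $|\nabla h|\le\sqrt{2\kappa}$ and $\|\nabla^2h\|\le a^2$.*

*(II) If $\kappa=d$, there is a positive, possibly unbounded weight $w'$ that is coupled with $a=1$, with $h'$ finite and $\|\nabla^2h'\|\le1$. A single Markov kernel maps $\nu'_{\ell x}$ to $\nu_x$ for every $x$.*

*Proof.* (I) The function $h$ is bounded, so it is not strongly concave. By (5) and Lemma 1, this forces $\ell\ge1$, and then $\|\nabla^2h\|\le\ell^2$. Since $\nu_x\le K\mathcal N(x,I)$, Jensen's inequality gives

$$
\langle u,\nabla h(x)\rangle\le\log\mathbb E_{\nu_x}e^{\langle u,Z-x\rangle}\le\kappa+|u|^2/2 .
$$

Taking $u=\nabla h(x)$ yields $|\nabla h|\le\sqrt{2\kappa}$. By scaling, $h_t(z)=\log\mathbb E\,w(z+\sqrt{1-t}\,\xi)$ satisfies $|\nabla h_t|\le\sqrt{2\kappa/(1-t)}$ for $0\le t<1$.

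We now use Föllmer's coupling (see [12]). Let $(X_t)_{t\le1}$ be a Brownian motion from zero, and reweight its law by $w(x+X_1)e^{-h(x)}$. The density process is the bounded positive martingale $e^{h_t(x+X_t)-h(x)}$. Under the new law, $Z=x+X_1$ has law $\nu_x$. By Girsanov's theorem,

$$
B_t=X_t-\int_0^t\nabla h_{t'}(x+X_{t'})\,dt'
$$

is a Brownian motion on $[0,1)$, and by continuity on $[0,1]$. The integral has norm at most $2\sqrt{2\kappa}$.

Set $B=B_1$ and $\Delta=X_1-B_1-\nabla h(x)$. Then $|\Delta|^2\le18\kappa$, which gives the second part of (8). Also $\Delta=(Z-\mathbb EZ)-B$. Cauchy–Schwarz and Lemma 1 give $\mathbb Ee^{\langle u,\Delta\rangle}\le e^{(\ell^2+1)|u|^2}$, which implies the first part.

(II) Write $\nu_x(dz)\propto e^{\langle x,z\rangle}\mu(dz)$. Draw $Z\sim\nu_{x/\ell}$ and an independent $B\sim\gamma$, and set $Z'=x+B+Z/\ell$. The joint law of $(Z,Z')$ is proportional to

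$$
e^{-|z'-x|^2/2}\,e_{z/\ell}(z')\,\mu(dz)\,dz' .
$$

Thus $Z'\sim\nu'_x$ for the weight $w'(z')=\int e_{z/\ell}(z')\mu(dz)$, and $e^{h'(x)}=\int e^{\langle x,z\rangle/\ell}\mu(dz)$ is finite. The conditional law of $Z$ given $Z'$ does not depend on $x$, and it is the required kernel.

By (5), $\nabla^2h'=\mathrm{Cov}(Z)/\ell^2$, which has norm at most 1. Lemma 1 gives the first part of (8) for $\Delta=(Z-\mathbb EZ)/\ell$. The second follows from

$$
\mathbb Ee^{|\Delta|^2/4}=\mathbb Ee^{\langle\xi,\Delta\rangle/\sqrt2}\le\mathbb Ee^{|\xi|^2/4}=2^{d/2}. \qquad ∎
$$

The next lemma produces the exponent $1/4$. When $\Delta$ is independent of $B$, it is a classical second-moment calculation [11]. It is also known that matching moments speeds up the decay of $\chi^2$ divergence [14, Proposition 4.1]. That estimate is proportional to the initial divergence, and would give a power of $K$ here. We obtain $\log K$ by giving $B$ and $\Delta$ separate halves of the noise and applying hypercontractivity to the first half only.

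**Lemma 3.** *Let $B\sim\gamma$, and let $\Delta$ satisfy (8) with $a\ge1$. For a fixed $\delta\in\mathbb R^d$, let $W_s$ be the density with respect to $\gamma$ of*

$$
s(B+\Delta+\delta)+\sqrt{1-s^2}\,\xi .
$$

*If $0<s\le1/(10a)$, then*

$$
\log\|W_s\|_2^2\le102\,s^4a^4\kappa+4s^2|\delta|^2 .
$$

*Proof.* Put $V=\Delta+\delta$, $\rho=\sqrt2\,s$ and $r=1+\rho^2$. The vector in the statement has the law of $(Y_1+Y_2)/\sqrt2$, where

$$
Y_1=\rho B+\sqrt{1-\rho^2}\,\xi_1,\qquad Y_2=\rho V+\xi_2 .
$$

Let $F$ be the density of $(Y_1,Y_2)$ with respect to $\gamma\otimes\gamma$. Then $W_s$ is a conditional expectation of $F$, so $\|W_s\|_2\le\|F\|_{L^2(\gamma\otimes\gamma)}$.

The density of $(B,Y_2)$ is $\Phi(z,y)=\mathbb E[e_{\rho V}(y)\mid B=z]$, and $F(\cdot,y)=\mathsf T_\rho\Phi(\cdot,y)$. By (6) and conditional Jensen,

$$
\|F(\cdot,y)\|_2\le\|\Phi(\cdot,y)\|_r\le\big(\mathbb E\,e_{\rho V}(y)^r\big)^{1/r}.
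$$

Square this, integrate over $y$, and use the concavity of $u\mapsto u^{1/r}$. We obtain $\|W_s\|_2^2\le J^{1/r}$ where, for an independent copy $V'=\Delta'+\delta$,

$$
J=\mathbb E\int e_{\rho V}^r\,e_{\rho V'}^r\,d\gamma=\mathbb E\exp\big(\alpha\langle V,V'\rangle+\alpha'(|V|^2+|V'|^2)\big).
$$

Here $\alpha=r^2\rho^2\le3s^2$ and $\alpha'=r\rho^4/2\le3s^4$.

Expand $\langle V,V'\rangle$, use $|V|^2\le2|\Delta|^2+2|\delta|^2$, and apply Hölder's inequality with three factors:

$$
\log J\le(\alpha+4\alpha')|\delta|^2+\tfrac13\log\mathbb Ee^{3\alpha\langle\Delta,\Delta'\rangle}+\tfrac23\log\mathbb Ee^{3\alpha\langle\delta,\Delta\rangle}+\tfrac23\log\mathbb Ee^{6\alpha'|\Delta|^2}.
$$

By (8) and Jensen, $\log\mathbb Ee^{\theta|\Delta|^2}\le4a^2\theta\kappa$ for $0\le\theta\le1/(4a^2)$. Averaging over $\Delta'$ first gives $\mathbb Ee^{3\alpha\langle\Delta,\Delta'\rangle}\le\mathbb Ee^{9\alpha^2a^2|\Delta|^2/2}$. Both $\theta=9\alpha^2a^2/2$ and $\theta=6\alpha'$ are admissible because $s\le1/(10a)$.

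The last three terms are therefore at most $54s^4a^4\kappa$, $27s^4a^2|\delta|^2$ and $48s^4a^2\kappa$, respectively. The total coefficient of $|\delta|^2$ is at most $3s^2+12s^4+27s^4a^2\le4s^2$. ∎

### B. Proof of Theorem 1

In case (II) of Lemma 2, we multiply the observation by $\ell$, work with $w'$, and apply the kernel of that lemma at the end. We drop the primes. In both cases it then suffices to sample $\nu_x$ to error $\varepsilon$ from $\mathcal N(x,\tau^2I)$, for some $\tau$ with $1/\tau=O(a\kappa^{1/4}\log(2/\varepsilon))$. Smaller values of $\tau$ are handled by adding noise. Set

$$
p=\lceil3\log(4/\varepsilon)\rceil,\qquad s_0=\frac1{100\,a\kappa^{1/4}},\qquad s=\frac{s_0}{\sqrt p},\qquad \tau=\frac{s}{\sqrt{p+2}} .
$$

By (7), the observation yields independent vectors $X_*,X_0,\dots,X_p$ with law $\mathcal N(x,s^2I)$.

**Step 1: An intermediate law.** Put $H(y)=\log\mathbb E\,w(y+\sqrt{1-s^2}\,\xi)$, a finite smooth function. Consider a pair $(Y,Z)$ with density proportional to

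$$
\exp\Big(-\frac{|y-x|^2}{2s^2}-\frac{|z-y|^2}{2(1-s^2)}\Big)\,w(z).
$$

Then $Z\sim\nu_x$, and the law of $Z$ given $Y$ does not depend on $x$. It is therefore enough to sample the law $\pi_x$ of $Y$, which is proportional to $e^{H}\mathcal N(x,s^2I)$.

Given $Z$, the vector $Y$ has law $\mathcal N(x+s^2(Z-x),\,s^2(1-s^2)I)$. For any $\mathbf c\in\mathbb R^d$, the vector $(Y-x-s^2\mathbf c)/s$ therefore has the density $W_s$ of Lemma 3, with $\delta=\nabla h(x)-\mathbf c$. Writing $P=\mathcal N(x+s^2\mathbf c,s^2I)$, we get

$$
\frac{d\pi_x}{dP}(y)=W_s\Big(\frac{y-x-s^2\mathbf c}{s}\Big)\ \propto\ \psi(y):=e^{H(y)-\langle\mathbf c,y\rangle}. \tag{9}
$$

The function $\psi$ does not depend on $x$.

Call $\mathbf c$ *good for $x$* if $s_0|\mathbf c-\nabla h(x)|\le1/40$. In that case Lemma 3 gives
$$\|W_{s_0}-1\|_2^2\le\exp(102\cdot10^{-8}+1/400)-1<1/256.$$
Since $W_s=\mathsf T_{s/s_0}W_{s_0}$, inequality (6) yields

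$$
\|W_s-1\|_p\le1/16,\qquad \gamma\{|W_s-1|>1/4\}\le4^{-p}. \tag{10}
$$

**Step 2: Finding a good center.** We compute from $X_*$ a vector $\mathbf c$ that is good for $x$ with probability at least $1-2^{-p}$.

In case (II), take $\mathbf c=\nabla h(X_*)$. By Gaussian concentration, $|X_*-x|\le s(\sqrt d+\sqrt{2p})$ with probability at least $1-e^{-p}$. Since $\nabla h$ is 1-Lipschitz, this implies $s_0|\mathbf c-\nabla h(x)|\le3\cdot10^{-4}$.

In case (I), take $\mathbf c=\nabla H(X_*)$. Because $s^2a^2<1$, the contraction principle gives a point $x'$ with $x'+s^2\nabla h(x')=x$. Apply Step 1 to the parameter $x'$ and the center $\mathbf c'=\nabla h(x')$. Then $\delta=0$ and $P$ is the law of $X_*$. Differentiating the logarithm of (9) gives

$$
s(\mathbf c-\mathbf c')=\frac{\nabla W_s(\zeta)}{W_s(\zeta)},\qquad \zeta=\frac{X_*-x}{s}\sim\gamma .
$$

Lemma 3 gives $\|W_{2s_0}-1\|_2\le1/200$. Since $W_{s_0}=\mathsf T_{1/2}W_{2s_0}$ and $j4^{-j}\le1/4$ for all $j\ge1$, the Hermite expansion gives $\||\nabla W_{s_0}|\|_2\le1/400$. Moreover, $|\nabla W_s|\le(s/s_0)\mathsf T_{s/s_0}|\nabla W_{s_0}|$, so (6) gives

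$$
\big\||\nabla W_s|\big\|_p\le\frac{s}{400\,s_0}.
$$

By Markov's inequality and (10), with probability at least $1-2\cdot4^{-p}$ we have both $|\nabla W_s(\zeta)|\le s/(100s_0)$ and $W_s(\zeta)\ge3/4$. On this event $s_0|\mathbf c-\mathbf c'|\le1/75$. Finally, Lemma 2 gives

$$
s_0|\mathbf c'-\nabla h(x)|\le s_0a^2|x-x'|\le s_0a^2s^2\sqrt{2\kappa}\le10^{-5}.
$$

Hence $\mathbf c$ is good for $x$ on this event.

**Step 3: Rejection sampling.** Put $Y_i=X_i+s^2\mathbf c$ for $0\le i\le p$. For $i=1,\dots,p$, accept $Y_i$ with probability

$$
\min\Big\{1,\ \frac{\psi(Y_i)}{2\psi(Y_0)}\Big\}.
$$

Return the first accepted vector, or $Y_0$ if none is accepted. This rule does not use $x$.

Condition on a good $\mathbf c$. The $Y_i$ are then independent with law $P$. Let $f=d\pi_x/dP$ and $\Omega=\{|f-1|\le1/4\}$. By (10), $P(\Omega^c)\le4^{-p}$ and

$$
\pi_x(\Omega^c)\le P(\Omega^c)+4^{p-1}\int|f-1|^p\,dP\le2\cdot4^{-p}.
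$$

Condition also on a value $Y_0\in\Omega$, and put $M=2f(Y_0)\in[3/2,5/2]$. An accepted vector has law $\min(f,M)P/z$, where

$$
z=\int\min(f,M)\,dP\ge\pi_x(\Omega)\ge1-2\cdot4^{-p}\ge7/8 .
$$

Both this law and $\pi_x$ dominate the measure $\min(f,M)P$. They therefore differ by at most $2\cdot4^{-p}$ on every event. Each trial succeeds with probability $z/M\ge1/3$.

**Step 4: Total error.** The errors come from a bad center, from $Y_0\notin\Omega$, from truncation at $M$, and from rejecting all trials. On every event, the output law thus differs from $\pi_x$ by at most

$$
2^{-p}+4^{-p}+2\cdot4^{-p}+(2/3)^p\le2(2/3)^p\le\varepsilon/2 .
$$

The distance in $\|\cdot\|_{\rm var}$ is at most $\varepsilon$, and sampling $Z$ given $Y$ cannot increase it. Since $1/\tau\le100\,a\kappa^{1/4}(p+1)$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries for Theorem 2

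The following lemma adapts the second-moment method of [11] to vector-valued maps.

**Lemma 4.** *Let $g=G_\tau\tilde D$, where $\tilde D$ has bound $\tilde R$, and put $\tilde q=\tilde RL_\tau$. Let $V=rk^{-1/2}\sum_{i=1}^k\epsilon_iu_i$, where $r>0$, the $u_i$ are orthonormal, and the $\epsilon_i$ are independent uniform signs. For every fixed $x$,*

$$
\mathbb E|g(x+V)-g(x)|\le\sqrt{2\pi}\,\tilde q\,r\,k^{-1/4}.
$$

*Proof.* Put $\theta=r^4/(k\tau^4)$. The claimed bound equals $2\tilde R\theta^{1/4}$, so we may assume $\theta\le1$.

Let $f_j(z)=\tilde D_j(x+\tau z)$ and $\phi_v=e_{v/\tau}-1$. With inner products in $L^2(\gamma)$,

$$
g_j(x+v)-g_j(x)=\langle f_j,\phi_v\rangle,\qquad\langle\phi_v,\phi_{v'}\rangle=e^{\langle v,v'\rangle/\tau^2}-1 .
$$

For an independent copy $V'$, set $X=\langle V,V'\rangle/\tau^2$. Cauchy–Schwarz in $L^2(\gamma\otimes\gamma)$ gives

$$
\mathbb E\langle f_j,\phi_V\rangle^2=\big\langle f_j\otimes f_j,\ \mathbb E\,\phi_V\otimes\phi_V\big\rangle\le\|f_j\|_2^2\,\big(\mathbb E(e^X-1)^2\big)^{1/2}.
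$$

We have $\mathbb Ee^X\ge1$ and $\mathbb Ee^{2X}=\cosh^k\!\big(2r^2/(k\tau^2)\big)\le e^{2\theta}$. Hence $\mathbb E(e^X-1)^2\le e^{2\theta}-1\le16\theta$. Summing over $j$ gives $\mathbb E|g(x+V)-g(x)|^2\le4\tilde R^2\sqrt\theta$. ∎

### B. Proof of Theorem 2

By scaling, take $\sigma=1$, and put $u=|\Pi x|^2/4$. A Gaussian integral gives $\mathbb E\varphi(x+\xi)=e^{-u}$. Therefore

$$
S_{w_k}D_k(x)=\frac{1-e^{-u}}{1+e^{-u}}\,\mathbf e,
$$

which is (4).

Up to an additive constant, $h(x)=\log(1+e^{-u})$. With $\vartheta=1/(1+e^u)$,

$$
\nabla^2h(x)=-\frac\vartheta2\Pi+\frac{\vartheta(1-\vartheta)}4(\Pi x)(\Pi x)^\top\preceq ue^{-u}I\preceq e^{-1}I .
$$

By (2) and (5), $L\le\sqrt{1+1/e}<6/5$.

Apply Lemma 4 at $x=0$, with $r=3$ and an orthonormal basis of $\mathcal V$. Since $\tanh(9/8)>4/5$, the approximation hypothesis gives $|G_\tau\tilde D(V)-G_\tau\tilde D(0)|\ge3/5$ for every value of $V$. Thus

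$$
\tilde RL_\tau\ge\frac{k^{1/4}}{5\sqrt{2\pi}}\ge\frac{Lk^{1/4}}{6\sqrt{2\pi}}\ge\frac{Lk^{1/4}}{16}. \qquad ∎
$$

## Appendix C: Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

Write $g=S_wD$, $v=A^\top y$ and $\Lambda=1+q+\dots+q^{N-1}$. Then $q\Lambda=C_N(q)-1$ and $\Lambda\le C_N(q)$.

(a) Apply Theorem 1 with error $\varepsilon/\Lambda$. Since $g$ is $q$-Lipschitz, the distance $\eta_n$ between the iterates of the two networks satisfies $\eta_0=0$ and $\eta_{n+1}\le q\eta_n+\varepsilon R/\Lambda$. Hence $\eta_N\le\varepsilon R$.

(b) Let $\tau_0$ and $\tilde D$ be given by Theorem 1 with error $\varepsilon/(2\Lambda)$, with equality in its hypothesis. Put $T=\lceil4\Lambda^2/\varepsilon^2\rceil$ and $\tau=\tau_0/\sqrt{NT}$. Use (7) to split $X\sim\mathcal N(v,\tau^2I)$ into $N$ independent batches, each containing $T$ independent samples of $\mathcal N(v,\tau_0^2I)$.

Define $\hat x^0=v$ and $\hat x^{n+1}=\beta v+Q\hat g_n$, where $\hat g_n$ is the average of $\tilde D$ over $T$ samples of $\mathcal N(\hat x^n,\tau_0^2I)$. These samples can be formed without knowing $v$. For $n=0$, use the first batch. For $n\ge1$, transform each member $X_i$ of a fresh batch into

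$$
\beta X_i+Q\hat g_{n-1}+\tau_0\sqrt{1-\beta^2}\,\xi_i .
$$

Given the earlier stages, the expected value of $|\hat g_n-g(\hat x^n)|$ is at most $\varepsilon R/(2\Lambda)+R/\sqrt T\le\varepsilon R/\Lambda$. The recursion used in (a) now gives
$$\mathbb E|\hat g_{N-1}-g(x^{N-1})|\le\varepsilon R.$$

Let $D^*(X)$ be the average of $\hat g_{N-1}$ over the auxiliary randomness. This denoiser has bound $R$, and its one-step output $\beta v+QG_\tau D^*(v)$ is within $\varepsilon R$ of $x^N$. Its step constant is

$$
\tilde q=\sqrt{NT}\,RL_{\tau_0}=c_1\sqrt{NT}\,q\,\kappa^{1/4}\log(4\Lambda/\varepsilon).
$$

The claim follows from $\sqrt T\le3\Lambda/\varepsilon$.

(c) The sequence $g(x^n)$ is generated by the map $u\mapsto g(\beta v+Qu)$, which is a $1/2$-contraction of the ball of radius $R$. Hence $|x^N-x^n|\le2^{2-n}R$ for $1\le n\le N$. Truncating the network at depth $n=\min\{N,\lceil\log_2(8/\varepsilon)\rceil\}$ therefore costs at most $\varepsilon R/2$. Apply (b) to the truncated network with error $\varepsilon/2$, and use $C_n(q)-1\le2q\le1$. ∎

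### B. Proof of Theorem 4

(a) Use (3) with $\sigma=\beta/3$ and the denoiser $RD_k$, where $R=b/\tanh(9/8)\le5b/4$. Since $\beta\ge1/2$, Theorem 2 gives $q=RL\le9b$.

For $t=0$, all iterates vanish. For $t=v+b\,\mathbf e$, we have $A^\top y=v$. Also $Q\mathbf e=\mathbf e$ and $\Pi\mathbf e=0$, so $\Pi x^n=\beta v$ for $n\ge1$. By (4), $g(x^n)=b\,\mathbf e$ for $n\ge1$. Thus $x^N=\beta v+b\,\mathbf e$ for $N\ge2$, and the error is $1-\beta\le\lambda$.

(b) Let $g$ be the smoothed denoiser of the plain network, and let $x^n(v)$ be its iterates when $A^\top y=v$. Put $\beta_0=1$ and $\beta_n=\beta$ for $n\ge1$, and define

$$
z_n(v)=x^n(v)-x^n(0)-\beta_nv .
$$

Then $z_0=0$, and (1) gives

$$
z_{n+1}(v)=Q\big[g\big(x^n(0)+\beta_nv+z_n(v)\big)-g\big(x^n(0)\big)\big].
$$

Take $V\in\mathcal V$ as in Lemma 4 with $r=1$. Use the Lipschitz bound on $g$ to remove $z_n(V)$ from the argument, and apply Lemma 4 to $\beta_nV$ at the fixed center $x^n(0)$. This yields

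$$
\mathbb E|z_{n+1}(V)|\le\tilde q\,\mathbb E|z_n(V)|+\sqrt{2\pi}\,\tilde q\,k^{-1/4}.
$$

Consequently,
$$\mathbb E|z_{N'}(V)|\le\sqrt{2\pi}\,k^{-1/4}\big(C_{N'}(\tilde q)-1\big).$$

Accuracy at $0$ and at $V+b\,\mathbf e$, together with $\langle\mathbf e,V\rangle=0$, forces $\langle\mathbf e,z_{N'}(V)\rangle\ge b/2$. Since $2\sqrt{2\pi}<6$, the bound follows. ∎
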